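# Minimal Test Size for the Identifiability of the Sequential DINA Model with Positive Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sequential DINA model is a cognitive diagnosis model for items that are solved in ordered steps. The sufficient conditions of Lin and Xu for its identifiability use only the first step of each item, and they require more items than attributes. This paper asks how far steps can replace items. We assume a known $\mathbf Q$-matrix, positive class proportions and positive guessing parameters, and we require identifiability at every such parameter value. We show that two items can identify any number $K\ge2$ of attributes, even when one of them has only three response categories. We then show that the parameter count is asymptotically the only obstruction. For each fixed number $J\ge2$ of items, as $K\to\infty$, the least possible number of response patterns is $(1+o(1))2^K$ and the least possible number of steps is $(1+o(1))J2^{K/J}$. For many items with at most $H$ steps each, the best limiting number of attributes per item equals $\log_2(H+1)$ exactly when $H+1$ is a power of two, and the shortfall tends to zero as $H$ grows. If zero guessing is admitted, the least number of items is $\max(K,3)$.

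## 1 Introduction

Cognitive diagnosis models (CDMs) describe test responses through binary latent attributes, such as the skills that an examinee has mastered. A basic example is the DINA model (Junker and Sijtsma, 2001), in which the chance of success depends on whether all required attributes are present. Constructed-response items are often solved in several steps and receive partial credit. The Sequential DINA model (Ma and de la Torre, 2016) gives each step its own attribute requirements and records how many steps are passed before the first failure.

The parameters of a CDM can be estimated consistently only if they are identifiable, and the available conditions place substantial demands on test size. For binary DINA items and $K$ attributes, the conditions of Gu and Xu (2019), which complete the work of Xu and Zhang (2016), force at least $K+\log_2K$ items. Lin and Xu (2026) obtain weaker conditions for binary items when the class proportions need only be identified in groups. For polytomous responses, Culpepper (2019) and Fang, Liu and Ying (2019) give general sufficient conditions. Theorem 3 of the latter paper uses three disjoint groups of items, each of full rank, and hence at least $8^K$ response patterns. A direct application of Kruskal's (1977) theorem to $2^K$ classes, as in Allman, Matias and Rhodes (2009), needs at least three items and $2\cdot4^K$ patterns.

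The closest work is that of Lin and Xu (2024). They prove that the Sequential DINA model is identifiable if the first steps satisfy the binary conditions, which they call S1–S3. This again requires at least $K+\log_2K$ items and $K2^K$ patterns. They also prove that each attribute must be the sole requirement of some first step (S1), and that it must occur in at least two items (part of S2\*). Both necessity proofs set guessing parameters to zero. Their Example 7, with six items and two attributes, shows that S1 can fail in an identifiable model when guessing is positive.

This raises a question that, to our knowledge, has not been studied: *when guessing is positive, how far can steps replace items?* We answer it for a known $\mathbf Q$-matrix and positive class proportions, with no exceptional set of parameters.

1. Two items suffice for every $K\ge2$. One of them can have three categories and involve only two attributes, but it cannot be binary (Theorem 1).
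2. Items with $H_1,\dots,H_J$ steps identify fewer than $\sum_j\log_2(H_j+1)$ attributes. For every $J\ge2$, this bound is attained up to rounding and a loss per item that tends to zero as $\min_jH_j$ grows (Theorem 2).
3. With at most $H$ steps per item and $J\to\infty$, the loss per item vanishes if and only if $H+1$ is a power of two (Theorem 3).

There are two difficulties. First, two items produce only a matrix, so uniqueness theorems for three-way arrays do not apply. We use short sequences of steps whose parameters can be recovered from that matrix. Second, dividing the attributes among the items can waste almost half of the categories of each item. To avoid this waste, the items must share attributes, and the resulting matrix must have full rank at *every* parameter value. We obtain this from an interpolation theorem on monotone paths.

Section 2 describes the model. Section 3 develops the two tools and states the results. Section 4 considers a data example, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

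## 2 Model Setup

Write $[m]=\{1,\dots,m\}$, let $\circ$ denote the element-wise product, and put $x^\alpha=\prod_kx_k^{\alpha_k}$. We identify a binary vector with its support. Thus an attribute profile $\alpha\in\{0,1\}^K$ is also a subset of $[K]$.

Item $j\in[J]$ is a sequence of $H_j\ge1$ *steps*, or nonzero categories. Step $l$ requires a nonempty set $q_{j,l}\subseteq[K]$. These sets are the rows of the $\mathbf Q$-matrix, which we also call the *design*. We abbreviate sets by strings, so that $(1,12,12k)$ is an item with steps $\{1\},\{1,2\},\{1,2,k\}$. A step is *pure* if it requires a single attribute.

The response to item $j$ is $R_j\in\{0,\dots,H_j\}$, and we write $I_{j,l}=I(R_j\ge l)$. Responses to different items are independent given $\alpha$, and

$$
f_{j,l}(\alpha):=E(I_{j,l}\mid\alpha)=\prod_{h=1}^{l}\beta_{j,h}(\alpha),\qquad
\beta_{j,h}(\alpha)=\begin{cases}\beta^+_{j,h},&\alpha\supseteq q_{j,h},\\ \beta^-_{j,h},&\text{otherwise.}\end{cases}
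$$

Here $\beta^-_{j,h}$ is the guessing parameter. Profile $\alpha$ has population proportion $p_\alpha$. Our parameter space is the one used in Example 7 of Lin and Xu (2024):

$$
\Theta_+=\Big\{(\beta^+,\beta^-,p):\ 0<\beta^-_{j,l}<\beta^+_{j,l}\le1,\quad p_\alpha>0,\quad \sum_\alpha p_\alpha=1\Big\}.
$$

**Identifiability.** A design is *identifiable* if distinct points of $\Theta_+$ give distinct distributions of $(R_1,\dots,R_J)$.

For comparison, let $\Theta_0$ be the larger space that admits $\beta^-_{j,l}=0$. In this space a later guessing parameter may apply to nobody. Identifiability *on $\Theta_0$* therefore means that the response distribution determines $p$ and all the functions $f_{j,l}$. Only Proposition 1 concerns $\Theta_0$.

## 3 Identifiability

Section 3.1 gives a tool for identifying the step parameters, and Section 3.2 gives one for identifying $p$. Sections 3.3–3.5 contain the main results.

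### 3.1 The $\mathbf T^s$-matrix and calibrated steps

Extending the $\mathbf T$-matrix of Liu, Xu and Ying (2013), Lin and Xu (2024) define a matrix $\mathbf T^s$ with entry $\prod_jf_{j,r_j}(\alpha)$ in row $(r_1,\dots,r_J)$ and column $\alpha$. The vector $\mathbf T^sp$ lists the probabilities $P(R_j\ge r_j\text{ for all }j)$, and so it is equivalent to the response distribution.

A design has *full rank* if $\mathbf T^s$ has rank $2^K$ throughout $\Theta_+$. Adding items, or appending steps to an item, preserves full rank.

**Lemma 1.** *An identifiable design has full rank, contains a pure step for every attribute, and satisfies*

$$
2^K+2\sum_{j=1}^JH_j\le\prod_{j=1}^J(H_j+1).\tag{1}
$$

Call a step *calibrated* if the response distribution determines both of its parameters throughout $\Theta_+$. A design of full rank in which all steps are calibrated is identifiable.

We give attributes 1 and 2 a special role. An item is a *reference item* if it begins with $(1,12)$ and some other item begins with $(1,12,1,12)$. For $k\ge3$, define the sequence of seven consecutive steps

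$$
W(k)=(1k,\ 12k,\ 1k,\ k,\ 1k,\ 12k,\ 1k).
$$

**Lemma 2.** *The following steps are calibrated.*

*(a) Any three steps that lie in three different items and require the same set of attributes.*

*(b) A pure step $k$, provided that another item contains a calibrated pure step $k$.*

*(c) The first two steps of a reference item.*

*(d) In any item other than a given reference item, all steps $1$, $2$ and $12$, and all steps of every occurrence of a sequence $W(k)$.*

**Remark 1.** Part (a) is the classical identifiability of two latent classes from three indicators. Part (b) uses the row operations familiar from Xu and Zhang (2016). Parts (c) and (d) depend on the order of the steps. They are related to the finding of Gu (2023) that dependence among attributes can compensate for a missing third item. Here the attributes may be independent in the population, because conjunctive steps change their association among the examinees who continue.

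### 3.2 Full rank through interpolation

If an item has only pure steps, then $f_{j,l}(\alpha)$ is proportional to $x_l^\alpha$ for a positive vector $x_l$. Each step increases one coordinate of $x_l$ by an unknown factor. A null vector of $\mathbf T^s$ then corresponds to a *multi-affine* polynomial $\sum_\alpha c_\alpha x^\alpha$ with prescribed zeros. This motivates the following definitions.

A *list* of size $n$ on an attribute set $A$ is a sequence $(S_1,\dots,S_{n-1})$ of subsets of $A$. The empty list has size one. A *path* for the list is a sequence $x_0,\dots,x_{n-1}\in(0,\infty)^A$ such that

$$
x_{l,k}>x_{l-1,k}\quad(k\in S_l),\qquad x_{l,k}=x_{l-1,k}\quad(k\notin S_l).
$$

A *scheme* consists of $J$ lists on $A$. It is *spanning* if, for every choice of one path $(x_{j,l})_l$ for each list, no nonzero multi-affine polynomial vanishes at all the points $x_{1,l_1}\circ\cdots\circ x_{J,l_J}$. Multiplying a path by a fixed positive vector gives another path, so empty lists may be added to a scheme freely.

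For an ordered set of attributes, the *ruler* is the list of singletons defined by

$$
Z(\emptyset)=(\,),\qquad Z(A\cup\{k\})=(Z(A),\,k,\,Z(A)),
$$

where $k$ is the last attribute. This is the Zimin word (Zimin, 1984). For example, $Z([3])=(1,2,1,3,1,2,1)$. The list $Z(A)$ has size $2^{|A|}$, and it can also be read as an item with $2^{|A|}-1$ steps.

**Lemma 3.**

*(a) The single list $Z(A)$ is a spanning scheme on $A$. A design whose items are the rulers of the parts of a partition of $[K]$ has full rank.*

*(b) Spanning schemes on disjoint sets $A$ and $A'$, with sizes $(n_j)$ and $(n'_j)$, yield a spanning scheme on $A\cup A'$ with sizes $(n_jn'_j)$. Every set in its lists occurs in one of the original lists.*

*(c) For every $r\ge1$ and every odd $s\ge1$, there is a spanning scheme on $rs$ attributes with two lists, of sizes*

$$
2^r+1\qquad\text{and}\qquad\frac{2^{rs}+1}{2^r+1}.
$$

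Part (c) is the main ingredient of Theorem 2. It uses only one point more than the dimension $2^{rs}$, and it allows list sizes that are not powers of two. For instance, the lists $(123,123)$ and $(3,2)$ span three attributes with $3\times3$ points.

The next lemma turns schemes into designs. For a set $S$, let $W(S)$ be the concatenation of the sequences $W(k)$, $k\in S$.

**Lemma 4.** *Partition $[K]$ into $X$ and $A$, with $1,2\in X$. Let $(B_1,\dots,B_J)$ be a design of full rank on $X$, and let $(S_{j,1},\dots,S_{j,n_j-1})$, $j\in[J]$, be a spanning scheme on $A$. Let $P_j$ be any sequence of steps contained in $X$. Then the design with items*

$$
\big(P_j,\ B_j,\ W(S_{j,1}),\ B_j,\ \dots,\ W(S_{j,n_j-1}),\ B_j\big),\qquad j\in[J],
$$

*has full rank.*

### 3.3 Identifiability with two items

**Theorem 1.** *Let $K\ge2$ and let the parameter space be $\Theta_+$.*

*(a) There is an identifiable design with two items, in which the first has $2^{K+1}-3$ steps and the second is $(1,12)$.*

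*(b) No design with one item is identifiable. An identifiable design with two items satisfies $(H_1-1)(H_2-1)\ge2^K$. In particular, neither item is binary, and $H_2=2$ forces $H_1\ge2^K+1$.*

The design in (a) is therefore optimal in the number of items and in the length of the second item. Given that length, the first item is within a factor of two of the shortest possible.

**Example 1.** For $K=2$, the items are $(1,12,1,12,2)$ and $(1,12)$. The model has 17 free parameters, and its $6\times3$ response table has 17 degrees of freedom. For $K=3$, the first item becomes

$$
(1,\ 12,\ 1,\ 12,\ 2,\ 13,\ 123,\ 13,\ 3,\ 13,\ 123,\ 13,\ 2).
$$

In general, attributes $3,\dots,K$ occur in one item only. Hence condition S2\* of Lin and Xu (2024), like S1, is not necessary on $\Theta_+$.

The answer changes sharply when zero guessing is admitted.

**Proposition 1.** *The least number of items in a design that is identifiable on $\Theta_0$ is $\max(K,3)$.*

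The lower bound $K$ follows from Proposition 3 of Lin and Xu (2024).

### 3.4 Attaining the parameter count

By (1), every identifiable design has $K<\sum_j\log_2(H_j+1)$. The following converse is uniform in the number of items and allows arbitrarily unequal lengths.

**Theorem 2.** *Let $D\ge1$ and $J\ge2$ be integers, and suppose that $\log_2(H_j+1)\ge16D^2$ for all $j\in[J]$. For every integer $K$ with*

$$
2\le K\le\sum_{j=1}^J\Big(\log_2(H_j+1)-6\cdot2^{-D}\Big),
$$

*there is a design with $K$ attributes and exactly $H_j$ steps in item $j$ that is identifiable on $\Theta_+$.*

**Corollary 1.** *Fix $J\ge2$ and let $K\to\infty$. Among designs with $J$ items that are identifiable on $\Theta_+$, the least number of response patterns is $(1+o(1))2^K$, and the least total number of steps is $(1+o(1))J2^{K/J}$.*

**Remark 2.** Even with all step parameters known, identifying $p$ would require $2^K$ patterns. Thus not knowing the step parameters costs asymptotically nothing in test size. Sharing attributes between items is needed for the sharp number of steps. When $J=2$ and $K$ is odd, letting each item resolve its own share of the attributes takes at least $3\cdot2^{(K-1)/2}-2$ steps. Corollary 1 replaces the constant $3$ by $2\sqrt2$.

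### 3.5 Items with a bounded number of steps

Let $K(J,H)$ be the largest number of attributes in a design that is identifiable on $\Theta_+$ and has at most $J$ items of at most $H$ steps each. Set it to zero if there is no such design.

**Theorem 3.** *Let $H\ge1$, $\lambda=\log_2(H+1)$ and $m=\lfloor\lambda\rfloor$. The limit $c(H)=\lim_{J\to\infty}K(J,H)/J$ exists, and the following hold.*

*(a) Any $K\ge2$ attributes can be identified with $\lceil K/m\rceil+6\lceil\log_2K\rceil$ items of at most $H$ steps. Hence $c(H)\ge m$.*

*(b) $c(H)\le\lambda-\dfrac{\lambda-m}{2(H+1)^4}$.*

*(c) If $\lambda\ge16$, then $c(H)\ge\lambda-12\cdot2^{-\sqrt\lambda/4}$.*

*Consequently, $c(H)=\log_2(H+1)$ if and only if $H+1$ is a power of two, and $\log_2(H+1)-c(H)\to0$ as $H\to\infty$.*

For example, with at most four response categories per item, the shortest identifiable test has $K/2+O(\log K)$ items. This is asymptotically half of what S1–S3 require.

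## 4 Data Example

Lin and Xu (2024, Table 4) examine a TIMSS 2007 design with eight attributes and eleven items. They show that it is not identifiable by setting guessing parameters to zero. Its only pure step is for attribute 7, so by Lemma 1 it remains unidentifiable on $\Theta_+$.

A redesign based on S1–S3 would need at least twelve items. Beyond an identity matrix, the first steps must supply eight distinct columns with at least two ones each, and three rows supply only four such columns.

Later steps permit shorter tests. Consider the items

$$
(1,2,1),\quad(3,4,3),\quad(5,6,5),\quad(7,8,7),
$$

together with two items of each of the forms $(1,2,3)$, $(4,5,6)$ and $(7,8)$. This design has ten items with at most four categories. If eight categories are allowed, five items suffice:

$$
(1,2,1,3,1,2,1),\quad(4,5,4,6,4,5,4),\quad(7,8,7,1,2),
$$
$$
(1,3,4,5,6,7,8),\quad(2,3,4,5,6,7,8).
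$$

Both designs have full rank by Lemma 3(a). In both, every attribute has pure steps in three different items, so all steps are calibrated by Lemma 2(a) and (b). Both are therefore identifiable on $\Theta_+$.

## 5 Discussion

Under positive guessing, the size of an identifiable sequential test is governed by its number of response patterns. Two items suffice, and long items can use almost all of the available patterns.

These results concern identifiability for a known $\mathbf Q$-matrix, and they do not measure the precision of estimation. Few examinees may reach the end of a long item, so short tests may need very large samples. Proposition 1 suggests particular caution when guessing parameters are small. The lengths in Theorem 2 are far beyond those of real items, and its role is to locate the limit of what is possible. Lemmas 2 and 3 also apply at ordinary lengths, as Section 4 shows.

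We have not determined $c(H)$ exactly when $H+1$ is not a power of two, or closed the factor of two in Theorem 1. It would also be useful to know the corresponding limits when the $\mathbf Q$-matrix must be estimated.

## A Supplementary Material

Sections A.1 and A.2 prove the lemmas. Sections A.3–A.5 prove the main results.

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** One row of $\mathbf T^s$ consists of ones, so the entries of any null vector sum to zero. A small multiple of a nonzero null vector could be added to $p$ without changing the response distribution. Hence an identifiable design has full rank.

If attribute $k$ has no pure step, then the columns of the profiles $\emptyset$ and $\{k\}$ coincide, which contradicts full rank.

The interior of $\Theta_+$ has dimension $2^K-1+2\sum_jH_j$. It maps continuously and injectively into an affine space of dimension $\prod_j(H_j+1)-1$. Invariance of domain gives (1). ∎

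**Proof of Lemma 2.** Fix two points of $\Theta_+$ with the same response distribution. Call a quantity *known* if it has the same value at both points. The expectation of any function of the responses is known, and we may use known quantities to define such functions.

Let $U$ be a function of the responses to items other than $j$. Suppose that, at both points, $E(U\mid\alpha)$ is nonnegative and not identically zero. Conditional independence gives

$$
\frac{E(UI_{j,l})}{E(UI_{j,l-1})}=
\begin{cases}
\beta^+_{j,l},&\text{if }E(U\mid\alpha)=0\text{ whenever }\alpha\not\supseteq q_{j,l},\\
\beta^-_{j,l},&\text{if }E(U\mid\alpha)=0\text{ whenever }\alpha\supseteq q_{j,l}.
\end{cases}\tag{2}
$$

The denominator is positive because all $p_\alpha$ and $f_{j,l-1}(\alpha)$ are positive.

*Part (a).* Let $q$ be the common requirement, and condition on the observable event that all three steps are reached. Let $Y_1,Y_2,Y_3$ indicate that they are passed. Let $\pi\in(0,1)$ be the conditional probability that $\alpha\supseteq q$, and let $\delta_i=\beta_i^+-\beta_i^->0$. Under this conditioning the $Y_i$ are still independent given $\alpha$, so

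$$
\operatorname{Cov}(Y_i,Y_h)=\pi(1-\pi)\delta_i\delta_h\quad(i\ne h),
$$
$$
E\prod_{i=1}^3(Y_i-EY_i)=\pi(1-\pi)(1-2\pi)\delta_1\delta_2\delta_3.
$$

Dividing the last moment by the square root of the product of the three covariances gives $(1-2\pi)/\sqrt{\pi(1-\pi)}$, which is strictly decreasing in $\pi$. Thus $\pi$ is known. The covariances then give each $\delta_i$, and $\beta_i^-=EY_i-\pi\delta_i$.

*Part (b).* Let $(j',h)$ be the calibrated step. The functions

$$
I_{j',h}-\beta^-_{j',h}I_{j',h-1}\qquad\text{and}\qquad\beta^+_{j',h}I_{j',h-1}-I_{j',h}
$$

have nonnegative conditional expectations, with supports $\{\alpha_k=1\}$ and $\{\alpha_k=0\}$ respectively. Apply (2).

*Part (c).* Partition the profiles into

$$
\Gamma_0=\{\alpha_1=0\},\qquad\Gamma_1=\{\alpha_1=1,\ \alpha_2=0\},\qquad\Gamma_2=\{\alpha_1=\alpha_2=1\}.
$$

Let $j'$ be the reference item, and write $g_h=\beta^-_{j',h}$ and $s_h=\beta^+_{j',h}$. On $\Gamma_i$, the vector $Y=(1,I_{j',1},I_{j',2})^\top$ has conditional mean $v_i$, where

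$$
v_0=(1,g_1,g_1g_2)^\top,\qquad v_1=(1,s_1,s_1g_2)^\top,\qquad v_2=(1,s_1,s_1s_2)^\top.
$$

These vectors have determinant $(s_1-g_1)s_1(s_2-g_2)\ne0$.

Let item $j\ne j'$ begin with $(1,12,1,12)$. For $0\le l\le4$, the vectors

$$
u_l=E(I_{j,l}Y)=\sum_{i=0}^2w_{l,i}v_i,\qquad\text{where }w_{l,i}=\sum_{\alpha\in\Gamma_i}p_\alpha f_{j,l}(\alpha)>0,
$$

are known. Steps 1 and 3 multiply the weight of $\Gamma_0$ by one number and the other two weights by a different number. Therefore

$$
\operatorname{span}(u_l,u_{l+1})=\operatorname{span}(v_0,\ w_{l,1}v_1+w_{l,2}v_2),\qquad l=0,2.
$$

These two planes are distinct, because

$$
\frac{w_{2,2}}{w_{2,1}}=\frac{\beta^+_{j,2}}{\beta^-_{j,2}}\cdot\frac{w_{0,2}}{w_{0,1}}.
$$

Their intersection is the line spanned by $v_0$. Since $v_0$ has first coordinate one, it is known.

Similarly,

$$
\operatorname{span}(u_l,u_{l+1})=\operatorname{span}(v_2,\ w_{l,0}v_0+w_{l,1}v_1),\qquad l=1,3.
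$$

These planes are distinct because $w_{3,1}/w_{3,0}=(\beta^+_{j,3}/\beta^-_{j,3})\,w_{1,1}/w_{1,0}$. Hence $v_2$ is known. The vectors $v_0$ and $v_2$ determine $g_1,g_2,s_1,s_2$.

*Part (d).* By (c), the matrix $(v_0\ v_1\ v_2)$ is known. Define

$$
(U_0,U_1,U_2)^\top=(v_0\ v_1\ v_2)^{-1}Y.
$$

Then $E(U_i\mid\alpha)=I(\alpha\in\Gamma_i)$ at both points. Fix any item $j\ne j'$. In (2), the choice $U_2$ gives $\beta^+$ for the steps $1$, $2$ and $12$. The choice $U_1$ gives $\beta^-$ for the steps $2$. The choice $U_0$ gives $\beta^-$ for every step that requires attribute 1.

Now consider steps $(1k,12k,1k)$ in positions $l+1,l+2,l+3$. Denote their parameters by $\beta_h^\pm$ for $h=1,2,3$, and put $\delta_h=\beta_h^+-\beta_h^-$. All three $\beta_h^-$ are known. For $0\le h\le3$, let

$$
a_{h,i}=\sum_{\alpha\in\Gamma_i,\ \alpha_k=1}p_\alpha f_{j,l+h}(\alpha),\qquad
b_{h,i}=\sum_{\alpha\in\Gamma_i,\ \alpha_k=0}p_\alpha f_{j,l+h}(\alpha).
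$$

These numbers are positive, and $a_{h,i}+b_{h,i}=E(U_iI_{j,l+h})$ is known. So are the quantities

$$
\Delta_{h,i}=E\big[U_i(I_{j,l+h}-\beta_h^-I_{j,l+h-1})\big].
$$

Direct calculation gives

$$
\Delta_{1,1}=\delta_1a_{0,1},\qquad\Delta_{1,2}=\delta_1a_{0,2},\qquad\Delta_{2,2}=\delta_2a_{1,2},
$$
$$
\Delta_{3,1}=\delta_3\beta_2^-\beta_1^+a_{0,1},\qquad\Delta_{3,2}=\delta_3\beta_2^+\beta_1^+a_{0,2}.
$$

It follows that

$$
\beta_2^+=\beta_2^-\,\frac{\Delta_{3,2}\Delta_{1,1}}{\Delta_{3,1}\Delta_{1,2}}
$$

is known. Hence $a_{1,2}=\Delta_{2,2}/\delta_2$ is known, and so is $b_{1,2}$. The relations $b_{h,2}=\beta_h^-b_{h-1,2}$, with $\beta_h^->0$, give all four $b_{h,2}$, and therefore all four $a_{h,2}$. Finally, $\beta_h^+=a_{h,2}/a_{h-1,2}$.

This calibrates both triples in $W(k)$. It also determines the masses $a$ and $b$ on $\Gamma_2$ immediately before and after the middle pure step. Their ratios are the two parameters of that step. ∎

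### A.2 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** *Part (a).* Let $M=2^{|A|}$ and let $x_0,\dots,x_{M-1}$ be a path for $Z(A)$. We claim that there are polynomials

$$
L_i(y)=\gamma_i\prod_{k\in A}(y_k-\ell_{i,k}),\qquad\gamma_i\ne0,\quad0<\ell_{i,k}\le x_{M-1,k},\tag{3}
$$

such that $L_i(x_h)=I(i=h)$.

The claim is trivial for $A=\emptyset$. Otherwise, the last coordinate is constant on each half of the path, with two different values. On each half, the other coordinates form a path for the smaller ruler. Take the polynomial supplied by induction for the half containing $x_i$. Multiply it by the affine function of the last coordinate that equals one on that half and zero on the other. This proves the claim.

The $L_i$ form a Lagrange basis of the $M$-dimensional space of multi-affine polynomials. Thus $Z(A)$ is spanning, and the vectors $v(x_i)=(x_i^\alpha)_{\alpha\in\{0,1\}^A}$ are linearly independent. The rows of the $\mathbf T^s$-matrix of a ruler item are positive multiples of such vectors. For rulers on disjoint attribute sets, $\mathbf T^s$ is a Kronecker product of these invertible matrices. This proves (a).

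We record one more consequence. Suppose that $x_M$ exceeds $x_{M-1}$ in every coordinate. Then $v(x_M)=\sum_{i<M}L_i(x_M)v(x_i)$, and no $L_i(x_M)$ is zero, by (3). Hence:

> (∗) The vectors $v(x_0),\dots,v(x_M)$ satisfy exactly one linear relation up to scale, and all its coefficients are nonzero.

*Part (b).* Let the $j$-th lists on $A$ and $A'$ be $(S_{j,1},\dots,S_{j,n_j-1})$ and $\mathcal L_j$. The new list is

$$
(\mathcal L_j,\ S_{j,1},\ \mathcal L_j,\ \dots,\ S_{j,n_j-1},\ \mathcal L_j).
$$

A path for it consists of points $(a_{j,h},b_{j,h,t})$. Here $(a_{j,h})_h$ is a path for the list on $A$, and $(b_{j,h,t})_t$ is a path for $\mathcal L_j$ for each $h$.

Suppose that a multi-affine $F(a,b)$ vanishes at all products of these points. For fixed $h_1,\dots,h_J$, the spanning property on $A'$ gives $F(a_{1,h_1}\circ\cdots\circ a_{J,h_J},\cdot)\equiv0$. The spanning property on $A$ then gives $F\equiv0$.

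*Part (c).* Put $M=2^r$. We use induction on odd $s$. The argument restricts a polynomial to coordinate subspaces, in the spirit of the Horace method for interpolation at general points (see Catalisano, Geramita and Gimigliano, 2011). Property (∗) takes the place of general position.

For $s=1$, let the first list be a ruler followed by the set of all $r$ attributes, and let the second list be empty. This scheme is spanning by (a).

Now suppose that $(S_1,\dots,S_M)$ and $\mathcal L$ form a spanning scheme on $C$, where $\mathcal L$ has size $n$ and $(M+1)n=2^{|C|}+1$. Take disjoint new attribute sets $A$ and $B$ of size $r$, with rulers $(z^A_l)_{l<M}$ and $(z^B_l)_{l<M}$. The new first list consists of

$$
S_l\cup\{z_l^A,z_l^B\}\quad(1\le l<M),\qquad\text{followed by }S_M\cup A\cup B.
$$

The new second list is

$$
\big(Z(C),\ z_1^B,\ Z(C),\ z_2^B,\ \dots,\ Z(C),\ z_{M-1}^B,\ \mathcal L\big).
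$$

Its size is $n'=(M-1)2^{|C|}+n$, so $(M+1)n'=2^{|C|+2r}+1$, as required.

Write a path for the first list as $(a_i,b_i,c_i)$, $0\le i\le M$. Both $(a_i)$ and $(b_i)$ satisfy (∗), and $(c_i)$ is a path for $(S_1,\dots,S_M)$.

A path for the second list has constant $A$-coordinates, which we absorb into the $a_i$. Write its other coordinates as $(b'_h,c'_{h,t})$, $0\le h<M$. Then $(b'_h)$ is a path for $Z(B)$. The sequence $(c'_{h,t})_t$ is a path for $Z(C)$ when $h\le M-2$, and a path for $\mathcal L$ when $h=M-1$.

Suppose that a multi-affine $F(a,b,c)$ vanishes at all the points $(a_i,\ b_i\circ b'_h,\ c_i\circ c'_{h,t})$. By (a),

$$
F(a_i,\ b_i\circ b'_h,\ \cdot)\equiv0\qquad(h\le M-2).
$$

Let $L$ be the Lagrange polynomial (3) for the last point of the path $(b'_h)$. Interpolation in the $B$-coordinates gives

$$
F(a_i,b,c)=L(b/b_i)\,G_i(c),\qquad G_i(c)=F(a_i,\ b_i\circ b'_{M-1},\ c),\tag{4}
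$$

where division is element-wise.

Let $\sum_i\mu_iv(a_i)=0$ and $\sum_i\nu_iv(b_i)=0$ be the relations given by (∗). The first implies $\sum_i\mu_iF(a_i,b,c)=0$ identically. By (3), every monomial of $L$ has a nonzero coefficient. Substituting (4) and comparing coefficients of $b^\alpha$ therefore yields

$$
\sum_{i=0}^M\mu_iG_i(c)\,b_i^{-\alpha}=0\qquad\text{for all }\alpha\in\{0,1\}^B.
$$

Put $\omega_i=\prod_{k\in B}b_{i,k}$, so that $b_i^{-\alpha}=b_i^{\mathbf 1-\alpha}/\omega_i$. For each $c$, the numbers $\mu_iG_i(c)/\omega_i$ are then the coefficients of a relation among the $v(b_i)$. They are therefore proportional to the $\nu_i$. Since no $\mu_i$ or $\nu_i$ is zero, we obtain $G_i=\tau_iG_0$ with nonzero constants $\tau_i$ that do not depend on $c$.

By assumption, $G_i$ vanishes at $c_i\circ c'_{M-1,t}$ for all $t$. Thus $G_0$ vanishes at these points for all $i$ and $t$. The induction hypothesis gives $G_0\equiv0$. By (4), $F(a_i,\cdot,\cdot)\equiv0$ for every $i$, and (a) gives $F\equiv0$. ∎

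**Proof of Lemma 4.** Write profiles as $(\xi,\gamma)\in\{0,1\}^X\times\{0,1\}^A$, and suppose that $\mathbf T^sc=0$. Number the copies of $B_j$ in item $j$ by $h=0,\dots,n_j-1$. Let $g_{j,h}(\xi,\gamma)$ be the probability of passing all steps before copy $h$.

Choose a copy $h_j$ in each item, and consider the rows that pass between zero and all of the steps of each chosen copy. These rows are $\prod_jg_{j,h_j}(\xi,\gamma)$ times the rows of a $\mathbf T^s$-matrix of $(B_1,\dots,B_J)$. The latter rows span all functions of $\xi$. Hence

$$
\sum_\gamma c(\xi,\gamma)\prod_jg_{j,h_j}(\xi,\gamma)=0\qquad\text{for all }\xi,h_1,\dots,h_J.\tag{5}
$$

Fix $\xi$. As a function of $\gamma$, a step contained in $X$ contributes a positive constant factor. A sequence $W(k)$ contributes a positive constant times $\rho^{\gamma_k}$. Here $\rho>1$, because its pure step has ratio $\beta^+/\beta^->1$ and each of its other steps has ratio at least one.

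Thus $g_{j,h}(\xi,\gamma)$ is a positive multiple of $x_{j,h}^\gamma$, where $(x_{j,h})_h$ is a path for the $j$-th list. The paths may depend on $\xi$, but the scheme is spanning for all paths. So (5) gives $c(\xi,\cdot)=0$ for every $\xi$. ∎

### A.3 Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Let $n=2^{K-2}$ and write $Z(\{3,\dots,K\})=(z_1,\dots,z_{n-1})$. Take the first item to be

$$
(1,\ 12,\ 1,\ 12,\ \ 2,\ W(z_1),\ 2,\ W(z_2),\ \dots,\ W(z_{n-1}),\ 2).
$$

It has $4+n+7(n-1)=2^{K+1}-3$ steps. The second item $(1,12)$ is a reference item, so Lemma 2(c) and (d) calibrate all steps.

The rows of the item $(1,12)$ span the indicators of $\Gamma_0,\Gamma_1,\Gamma_2$. The rows of the item $(2)$ span $1$ and $\alpha_2$. Their products span all functions of $(\alpha_1,\alpha_2)$. Apply Lemma 4 with $X=\{1,2\}$, $B_1=(2)$ and $B_2=(1,12)$, using the ruler and an empty list as the scheme. The design has full rank, which proves (a).

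For (b), inequality (1) is impossible when $J=1$. When $J=2$ it reads $2^K\le(H_1-1)(H_2-1)$. ∎

**Proof of Proposition 1.** *Sufficiency.* For $K\ge3$, use the $K$ items $(j,j+1,j+2)$, with attributes numbered modulo $K$. For $K=2$, use $(1,2),(2,1),(1,2)$. For $K=1$, use three binary items.

Each attribute $k$ has pure steps in exactly three items and occurs once in each. The profiles $[K]$ and $[K]\setminus\{k\}$ both reach these three steps with positive probability, even on $\Theta_0$. Hence $0<\pi<1$ in the proof of Lemma 2(a), and that proof identifies all step parameters. The first steps include a pure step for every attribute. They give an invertible Kronecker submatrix of $\mathbf T^s$, which identifies $p$.

*Necessity.* We first recall the argument of Lin and Xu (2024). If no item begins with the pure step $k$, set all first guessing parameters to zero. The profiles $\emptyset$ and $\{k\}$ then always score zero and cannot be separated. Hence $J\ge K$. Identifiability on $\Theta_0$ implies identifiability on $\Theta_+$, so (1) excludes $J=1$. It remains to exclude $J=2$ for $K=1,2$.

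Let $K=1$, and choose interior parameters. Write $F_j(\alpha)=(f_{j,l}(\alpha))_l$, so that

$$
\mathbf T^sp=p_0F_1(0)\otimes F_2(0)+p_1F_1(1)\otimes F_2(1).
$$

Keep $F_1(0)$ and $F_2(1)$ fixed, and for small $t>0$ put

$$
\bar p_1=\frac{p_1}{1-t},\qquad\bar p_0=p_0-t\bar p_1,
$$
$$
\bar F_1(1)=(1-t)F_1(1)+tF_1(0),\qquad\bar F_2(0)=\frac{p_0F_2(0)-t\bar p_1F_2(1)}{\bar p_0}.
$$

This leaves $\mathbf T^sp$ unchanged. Successive ratios of the entries define admissible step parameters, so the design is not identifiable.

Let $K=2$. We may assume that item 1 begins with step $1$ and item 2 with step $2$. Take $\beta^-_{1,1}=\beta^-_{2,1}=0$ and all other parameters interior. For $t$ near one, put

$$
\bar p_{10}=tp_{10},\qquad\bar p_{11}=tp_{11},\qquad\bar\beta^+_{1,1}=\beta^+_{1,1}/t,
$$
$$
\bar p_{00}=p_{00}+(1-t)p_{10},\qquad\bar p_{01}=p_{01}+(1-t)p_{11}.
$$

Define $w_l=p_{01}f_{2,l}(01)+(1-t)p_{11}f_{2,l}(11)$. For each step $l$ of item 2 that requires attribute 1, put $\bar\beta^-_{2,l}=w_l/w_{l-1}$. Keep all remaining parameters.

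At the other steps of item 2 we have $w_l/w_{l-1}=\beta^+_{2,l}$. Hence $\bar p_{01}\bar f_{2,l}(01)=w_l$ for all $l$, and $P(R_2\ge l)$ is preserved. For $h\ge1$, the probability $P(R_1\ge h,R_2\ge l)$ involves only the profiles $10$ and $11$. Their functions $f_{2,l}$ are unchanged and the factors $t$ cancel. The response distribution is therefore unchanged. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Put

$$
\varepsilon=2^{-D},\qquad d=2D+5,\qquad\lambda_j=\log_2(H_j+1),\qquad\theta_j=\lambda_j-3\varepsilon.
$$

We repeatedly use $\log_2(1+x)\le\frac32x$ for $x\ge0$.

*Step 1: choosing the sizes.* Let $\eta_r=\log_2(1+2^{-r})$. Then $\eta_0=1$ and $\eta_{r-1}\le2\eta_r$. Given $y\in[0,1)$, go through $r=1,\dots,D$ and subtract $\eta_r$ whenever the remainder allows it. This is the classical shift-and-add expansion used in computing logarithms. After stage $r$ the remainder lies in $[0,\eta_r)$. We obtain a set $E(y)\subseteq[D]$ with

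$$
0\le y-\sum_{r\in E(y)}\eta_r<\eta_D\le\tfrac32\varepsilon.\tag{6}
$$

For each $r\in[D]$, choose an odd multiple $k_r$ of $r$ with $2D\le k_r<4D$, and put $N_r=(2^{k_r}+1)/(2^r+1)$.

Set $E_0=E_J=\emptyset$. For $j=1,\dots,J$ in turn, define

$$
y_j=\theta_j-\sum_{r\in E_{j-1}}\log_2N_r,\qquad E_j=E(y_j-\lfloor y_j\rfloor)\quad\text{if }j<J,
$$
$$
m_j=\lfloor y_j\rfloor-\sum_{r\in E_j}r,\qquad n_j=2^{m_j}\prod_{r\in E_j}(2^r+1)\prod_{r\in E_{j-1}}N_r.
$$

The assumption on $H_j$ gives $m_j\ge(16D^2-2)-4D^2-1-D^2\ge d$. By (6),

$$
0\le\theta_j-\log_2n_j<\tfrac32\varepsilon\quad(j<J),\qquad0\le\theta_J-\log_2n_J<1.\tag{7}
$$

Let $K_1=\sum_jm_j+\sum_j\sum_{r\in E_j}k_r$. Since $(2^r+1)N_r=2^{k_r}+1$,

$$
\sum_j\log_2n_j-K_1=\sum_j\sum_{r\in E_j}\log_2(1+2^{-k_r})\le\tfrac32JD4^{-D}\le\tfrac32J\varepsilon.
$$

Together with (7), this gives $K_1>\sum_j(\lambda_j-6\varepsilon)-1\ge K-1$. Thus $K_1\ge K$.

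*Step 2: a design of full rank on $K_1$ attributes.* Choose disjoint sets $X_1,\dots,X_J$ of $d$ attributes each, with $1,2\in X_1$. Let $X$ be their union, and let $A$ contain the other $K_1-Jd$ attributes. Distribute $A$ among the following spanning schemes, in each of which all unmentioned lists are empty:

- for each $j$, a ruler on $m_j-d$ attributes in list $j$;
- for each $j<J$ and $r\in E_j$, the scheme of Lemma 3(c) on $k_r$ attributes, with size $2^r+1$ in list $j$ and size $N_r$ in list $j+1$.

Lemma 3(b) combines them into a spanning scheme on $A$ with sizes $n_j2^{-d}$. Every set in its lists has fewer than $4D$ elements.

Apply Lemma 4 to this scheme with $B_j=Z(X_j)$ and

$$
P_j=\big(1,\ 12,\ 1,\ 12,\ W(X_{j-1}\setminus\{1,2\})\big),\qquad X_0:=X_J.
$$

By Lemma 3(a), $(B_1,\dots,B_J)$ has full rank on $X$. So the resulting design has full rank.

*Step 3: calibration.* Every item is a reference item. Since $J\ge2$, Lemma 2(d) calibrates all steps $1$, $2$ and $12$, and all sequences $W(k)$. Each remaining step is a pure step $k\in X_j\setminus\{1,2\}$ in item $j$. The next item in cyclic order contains $W(k)$, so Lemma 2(b) applies.

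*Step 4: counting steps.* In item $j$, the prefix has at most $4+7d$ steps. The copies of $B_j$ have at most $n_j$ steps in total, and the sequences between them have at most $28Dn_j2^{-d}$. For $d=2D+5$, both $28D$ and $5+7d$ are at most $2^{D+5}=\varepsilon2^d$. Since $n_j\ge2^d$, the number of categories of item $j$ is at most

$$
5+7d+n_j+28Dn_j2^{-d}\le n_j(1+2\varepsilon)\le2^{\theta_j+3\varepsilon}=H_j+1.
$$

*Step 5: adjusting $K$ and the lengths.* Delete $K_1-K$ attributes other than 1 and 2, together with every step that requires one of them. Step 3 still applies to all remaining steps.

To check full rank, extend any parameters of the smaller design to the larger one. In the larger $\mathbf T^s$, keep the columns in which all deleted attributes are absent. These columns are linearly independent. On them, each deleted step contributes a positive constant, so every row is a multiple of a row of the smaller $\mathbf T^s$. The smaller design therefore has full rank.

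Finally, append copies of the step $1$ until item $j$ has exactly $H_j$ steps. These steps are calibrated by Lemma 2(d), and full rank is preserved. ∎

**Proof of Corollary 1.** By (1), $\prod_j(H_j+1)>2^K$. The arithmetic–geometric mean inequality then gives $\sum_jH_j>J(2^{K/J}-1)$.

For the upper bounds, take $K\ge16J$ and apply Theorem 2 with

$$
D=\Big\lfloor\tfrac14\sqrt{K/J}\Big\rfloor,\qquad H_j+1=\Big\lceil2^{K/J+6\cdot2^{-D}}\Big\rceil.
$$

For fixed $J$ we have $D\to\infty$, so $H_j+1=(1+o(1))2^{K/J}$. ∎

### A.5 Proof of Theorem 3

*Existence of the limit.* Combine two identifiable designs on disjoint attribute sets. The marginal response distributions identify all step parameters. The combined $\mathbf T^s$ is a Kronecker product of matrices of full column rank, so $p$ is also identified. Thus $K(J,H)$ is superadditive in $J$. It is at most $J\lambda$ by (1), and Fekete's lemma gives the limit.

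*Part (a).* Partition $[K]$ into $\lceil K/m\rceil$ sets of size at most $m$, and use their rulers as items. Each has at most $2^m-1\le H$ steps, and together they have full rank.

Let $b=\lceil\log_2K\rceil$. For $i\in[b]$ and $e\in\{0,1\}$, let $C_{i,e}$ consist of the attributes $k$ for which the $i$-th binary digit of $k-1$ is $e$. These sets are nonempty. For each pair $(i,e)$, add three binary items that require $C_{i,e}$. They are calibrated by Lemma 2(a). One of the three therefore gives a known function $U_{i,e}=(R-\beta^-)/(\beta^+-\beta^-)$ with conditional mean $I(\alpha\supseteq C_{i,e})$.

Let $k-1$ have digits $e_1,\dots,e_b$. The conditional mean of $U_{1,e_1}$ vanishes unless $\alpha_k=1$. The sets $C_{i,1-e_i}$ have union $[K]\setminus\{k\}$, so

$$
E\Big[(1-U_{1,e_1})\prod_{i=1}^bU_{i,1-e_i}\ \Big|\ \alpha\Big]=I\big(\alpha=[K]\setminus\{k\}\big).
$$

Here we used that the factors come from different items. Equation (2) now calibrates every step of every ruler.

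*Part (b).* Take an identifiable design with at most $J$ items of at most $H$ steps. By Lemma 1, we can assign each attribute to one item that contains a pure step for it. Let $X_j$ be the set assigned to item $j$, so that $|X_j|\le H$. Call item $j$ *overloaded* if $|X_j|>m$, and let $n$ be the number of overloaded items. Then

$$
K\le mJ+Hn.\tag{8}
$$

For each overloaded item $j$, some item $\phi(j)\ne j$ has a step contained in $X_j$. Otherwise, the other items would behave identically on all profiles $\alpha\subseteq X_j$. These $2^{|X_j|}>H+1$ columns of $\mathbf T^s$ would then have rank at most $H+1$, contrary to Lemma 1.

The sets $X_j$ are disjoint, so $\phi$ takes each value at most $H$ times. The multigraph with the $n$ edges $\{j,\phi(j)\}$ thus has maximum degree at most $H+1$. Greedy selection gives at least $n/(2H+1)$ pairwise disjoint edges.

Let $V_j$ be the span of $f_{j,0},\dots,f_{j,H_j}$. Consider one of the selected edges. Take a step $q\subseteq X_j$ of item $\phi(j)$ and an attribute $k\in q$. Item $j$ has a pure step $k$, say in position $l$. So $V_j$ contains the nonzero function $\beta^+_{j,l}f_{j,l-1}-f_{j,l}$, which vanishes when $\alpha_k=1$. Likewise, the step $q$ gives a nonzero function in $V_{\phi(j)}$ that vanishes unless $\alpha\supseteq q$. The product of these two functions is zero.

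Multiplication is therefore not injective on $V_j\otimes V_{\phi(j)}$, and its image has dimension at most $(H+1)^2-1$. The row space of $\mathbf T^s$ is spanned by products of one function from each $V_j$. Grouping the items along the selected edges gives

$$
2^K\le(H+1)^J\big(1-(H+1)^{-2}\big)^{n/(2H+1)}.
$$

With $\kappa=1/(2(H+1)^3)$, this implies

$$
K\le J\lambda-\kappa n.\tag{9}
$$

Adding $\kappa$ times (8) to $H$ times (9) eliminates $n$ and yields

$$
\frac KJ\le\lambda-\frac{\kappa(\lambda-m)}{H+\kappa}\le\lambda-\frac{\lambda-m}{2(H+1)^4}.
$$

*Part (c).* Apply Theorem 2 with $H_j=H$ and $D=\lfloor\sqrt\lambda/4\rfloor$. It gives $K(J,H)\ge\lfloor J(\lambda-6\cdot2^{-D})\rfloor$ for all $J\ge2$. Divide by $J$, let $J\to\infty$, and use $2^{-D}\le2\cdot2^{-\sqrt\lambda/4}$. ∎
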